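\documentclass[twocolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Polynomial-Time Hamiltonian Calibration from Loschmidt Echoes\\ in Nearly Linear Evolution Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A trusted quantum simulator can study an untrusted one by letting it evolve freely and then trying to undo the evolution. Without control during the evolution, the efficient algorithms known so far need the device to run for a total time of order $T^2$ before they can predict it up to time $T$. We give a polynomial-time algorithm that needs only $\tO(T)$. It applies to every linear Hamiltonian model that the trusted simulator can encode and to every input state that it can prepare, with no assumption of locality, commutativity or a spectral gap. For $d$ parameters and small error $\epsilon$, the total evolution time is $\tO(dT/\epsilon^2)$, which we show is optimal up to logarithms. We also show that efficient calibration needs nearly $T$ separate experiments unless $\mathrm{NP}\subseteq\mathrm{BQP}$, even in a setting where $O(d\log T)$ experiments contain enough information.
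\end{abstract}
\maketitle

An analog quantum simulator is useful only if we know which dynamics it performs, and we must know this for the whole duration of the simulation. Small errors in a Hamiltonian accumulate, so long simulations are the hardest to vouch for. Wiebe, Granade, Ferrie and Cory~\cite{WGFC} proposed to meet this problem with a second, trusted simulator. The untrusted device evolves a state and hands it over, and the trusted simulator runs a guessed Hamiltonian backwards. The resulting Loschmidt echo is used to improve the guess. Their proposal holds out two prospects: that any model we can simulate can also be learned, and that long evolutions make the learning much cheaper. Their evidence for convergence came from numerics on commuting Ising models and from a one-parameter calculation.

The rigorous theory developed since then has not delivered the second prospect. Short evolutions determine Pauli coefficients to accuracy $\delta$ in total time of order $\delta^{-2}$~\cite{HKT,SF,ZG}. Dutkiewicz, O'Brien and Schuster~\cite{DOS} proved that long evolutions do no better for broad classes of models unless the device is controlled while it evolves, and their bound covers the experiments of~\cite{WGFC} (see also~\cite{Hu,Gong}). To predict the dynamics up to time $T$ by this route one takes $\delta\sim1/T$ and pays $T^2$. With control the cost is linear in $T$~\cite{HTFS,BLMT,Abbas}, but control during the evolution is what an untrusted analog device often lacks. Recent work on a single long evolution time~\cite{CCH} concerns recovering the Hamiltonian and does not reduce this cost. One can also avoid the quadratic cost by comparing the data with every point of a fine net of models, as in~\cite{HKP,Zhao}, but that takes time exponential in the number of parameters.

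We show that a trusted simulator achieves nearly linear cost in polynomial time, with no control. There is no conflict with~\cite{DOS}, because the combinations of parameters that are slow to learn are also slow to affect the dynamics. For a spin in a magnetic field, predicting up to time $T$ requires the strength of the field to accuracy $1/T$, but its direction only roughly. The acceptable models thus form a thin curved shell. In a many-body system the corresponding set depends on an exponentially large eigenbasis, and the task is to find a point in it efficiently.

We work with a linear model on $n$ qubits,
\begin{equation}
H(x)=P_0+\sum_{j=1}^d x_jP_j,\qquad x\in[-1,1]^d .
\end{equation}
The trusted simulator is a quantum computer. For each Hermitian operator $P_j$ it has a circuit that block-encodes $P_j/\lambda_j$, and we put $\Lambda=\sum_{j=0}^d\lambda_j$. If $P_j$ is a sum of Pauli operators, $\lambda_j$ can be the sum of their absolute coefficients. The device has Hamiltonian $H(x_*)$ for an unknown $x_*$.

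In an \emph{experiment}, the simulator prepares a state, swaps $n$ of its qubits into the device, waits for a time $s$, swaps them back, and performs a measurement. Only classical information is kept between experiments. The \emph{total evolution time} is the sum of the durations $s$.

Let $\psi$ be a state given by a circuit. We call $y$ \emph{calibrated} on $\psi$ if, for all $0\le t\le T$,
\begin{equation}\label{eq:cal}
\min_{\theta\in\R}\big\|e^{-iH(y)t}\psi-e^{i\theta}e^{-iH(x_*)t}\psi\big\|\le\epsilon .
\end{equation}
The simulator can then stand in for the device on this input, whatever is measured afterwards. The state may include reference qubits. For the maximally entangled state $\Phi$, Eq.~\eqref{eq:cal} bounds the error on an average input. Throughout, $\Lambda T\ge1$ and $0<\epsilon<1$, and $\tO$ hides powers of $\log(2d\Lambda T/\epsilon)$.

\begin{theorem}\label{thm:main}
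Fix $0<\beta\le1/2$ and put
\[
B_0=T/\epsilon^2+d^{1/2+\beta}\,T/\epsilon .
\]
There is an algorithm that, for every linear model and every $\psi$, outputs a calibrated $y\in[-1,1]^d$ with probability at least $0.99$. It uses total evolution time $\tO(dB_0)$ and $\tO(\Lambda dB_0)$ experiments. Its quantum and classical running times are polynomial in $d$, $\Lambda T$, $1/\epsilon$ and the sizes of the given circuits.
\end{theorem}

For comparison, take the $P_j$ to be distinct Pauli operators. The optimal control-free coefficient learner~\cite{ZG}, run at accuracy $\epsilon/(dT)$, gives Eq.~\eqref{eq:cal} in total time $\tO(\Lambda d^2T^2/\epsilon^2)$. As far as we know, all previous efficient guarantees for general models without control are at least quadratic in $T$.

The algorithm has two further properties, proved in Appendix~\ref{app:cost}. First, the device need not follow the model exactly. Any noise or model error is tolerated whose infidelity grows at a rate below $1/B_0$ by a polylogarithmic factor. Second, inputs may arrive one after another, even adversarially. The algorithm provides a calibrated $y$ for each of $k$ inputs in total time $\tO((d+k)B_0)$, and it revises $y$ only $\tO(d)$ times in all (here $\tO$ also hides $\log k$). This is a mistake bound of the kind known for quantum states~\cite{ACHKN}.

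We now describe the method. Given a guess $y$, let $W_I$ be the echo operator for a time interval $I$, in the interaction picture of $H(y)$. Write
\[
X_I=W_I-1=-iD_I+R_I ,
\]
where $D_I$ is linear in $x_*-y$ and $R_I$ is the remainder. Suppose that the echo fails on a state $\phi$ and that the remainder is negligible. Then measuring the direction in which the state has moved gives a half-space that contains $x_*$ but not $y$. A cutting-plane method~\cite{Vaidya} needs only $\tO(d)$ such half-spaces.

The obstacle is the remainder. We use times far longer than $1/\|H(y)-H(x_*)\|$, so the usual bound on the Dyson series says nothing. However, if $I$ is split into an earlier half $I_-$ and a later half $I_+$, then
\begin{equation}\label{eq:split}
R_I=R_{I_+}+W_{I_+}R_{I_-}-iX_{I_+}D_{I_-} .
\end{equation}
Hence the response of $\phi$ can be nonlinear only if the echo also fails on a state of the form $D_J\phi$, for some subinterval $J$. The simulator can prepare states that cover all of these without knowing $x_*$, and it can test them on the device. If they pass, we sum Eq.~\eqref{eq:split} over dyadic intervals, as in Young integration~\cite{Young}, and obtain a valid half-space. If one fails, we start again from that state.

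Each restart involves postselection, so a long chain of restarts would be inefficient. Two facts prevent this. The first is that a small change to $\phi$ removes the components on which the operators $D_J$ are unusually large. This is an operator version of the outlier removal of Dunagan and Vempala~\cite{DV}, and it keeps each postselection probability large. The second is that a new state fails much faster than we need it to. Let $B\approx B_0$ be the time available for one half-space. A failure on $\phi$ at duration $t$ leads to a failure on the new state at duration about $dt^2/B$. Thus the small number $dt/B$ is \emph{squared} at each restart. The chain has doubly logarithmic length, and the product of its postselection probabilities is inverse polynomial.

The resulting cost cannot be improved much. When $\epsilon\le d^{-1/2-\beta}$, the next theorem matches Theorem~\ref{thm:main} in $d$, $T$ and $\epsilon$ at once, up to logarithms.

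\begin{theorem}\label{thm:lower}
For all $d$, $T$ and $\epsilon\le1/6$, there is a linear model for which calibration on $\Phi$ with probability $2/3$ requires total evolution time at least $dT/(3600\epsilon^2)$, regardless of computational cost.
\end{theorem}

The number of experiments is a separate resource. In~\cite{WGFC} it was observed to grow only logarithmically with the precision, and it was left open whether this behavior is general. For calibration, the answer depends on whether the inference has to be efficient.

\begin{theorem}\label{thm:hard}
Let $\psi=\Phi$, $\epsilon=1/2$, and require success probability $2/3$.

(a) With unlimited computation, $O(d\log(2\Lambda T))$ experiments suffice for every linear model.

(b) Unless $\mathrm{NP}\subseteq\mathrm{BQP}$, there are no constants $c,C>0$ for which a polynomial-time algorithm always finds a calibrated $y$ from $(nd)^C(\Lambda T)^{1-c}$ experiments. This holds even for models of noninteracting qubits.
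\end{theorem}

Part (a) is a routine use of classical shadows~\cite{HKP} and is included for contrast. Part (b) shows that Theorem~\ref{thm:main} also has the best possible power of $T$ in the number of experiments. Long evolutions determine frequencies very precisely, but finding parameters that reproduce those frequencies can be NP-hard. The many short experiments in our algorithm are what make the search tractable.

In conclusion, a trusted simulator can be calibrated against any linearly parametrized device in polynomial time, using uninterrupted evolutions whose total length is nearly proportional to the time we wish to predict. The guarantee concerns given or average inputs, and it is not a diamond-norm bound. The algorithm uses the echo experiments of~\cite{WGFC} with more elaborate states and measurements, and it does not use their Bayesian update. We have not tried to make its polynomial and logarithmic factors practical. We do not know whether the term $d^{3/2+\beta}T/\epsilon$ in the total evolution time can be removed.

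\onecolumngrid
\appendix

\section{Echo Operators}\label{app:echo}

\subsection{Units and notation}

We replace each $P_j$ by its traceless part, which changes only a global phase. Let $L=\lceil C_0\log_2(2d\Lambda T/\epsilon)\rceil$, where $C_0$ is a large constant depending on $\beta$. We freely use inequalities that hold for large $L$. Time is measured in units of $1/(2\Lambda L^7)$, so that $\sum_j\|P_j\|\le\lambda:=L^{-7}$ and $T\ge L^7$. We round $T$ up to a power of two and set
\begin{equation}\label{eq:params}
M=200L^2,\qquad K=dL^{15},\qquad B=L^{10}T/\epsilon^2+L^4K^{1/2+\beta}T/\epsilon .
\end{equation}
Then $B\ge L^{17}$, and $4d$, $K$ and $B$ are at most $2^L$. Let $t_{\max}$ be the largest power of two not exceeding $\max\{1,\min\{T,B/K^{1+2\beta}\}\}$. Note that $t_{\max}/B\le L^{-15}$. Every experiment will have a positive integer duration.

A \emph{scale} is a power of two that is at least $2^{-6L}$. There are at most $8L$ scales up to $T$. A \emph{dyadic interval} has the form $[ku,(k+1)u]$, with $u$ a scale and $k\ge0$ an integer.

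The algorithm works in rounds. In each round a guess $y\in[-1,1]^d$ is fixed, and we write $H=H(y)$, $H_*=H(x_*)$ and $v=x_*-y$. For $I=[s,s']$ and $w\in\R^d$, define
\begin{equation}
W_I=e^{iHs'}e^{-iH_*(s'-s)}e^{-iHs},\qquad
D_I(w)=\int_I e^{iHr}\Big(\sum_{j=1}^dw_jP_j\Big)e^{-iHr}\,dr ,
\end{equation}
and put $X_I=W_I-1$ and $R_I=X_I+iD_I(v)$. A subscript $s$ stands for $[0,s]$. The operators $D_I(w)$ are Hermitian and known to the algorithm. Applying $W_s$ takes one use of the device, followed by $e^{iHs}$ in the simulator. The Dyson series gives $\|X_I\|\le2\lambda|I|$ and $\|R_I\|\le|I|^2$.

If $I$ consists of $I_-$ followed by $I_+$, then $W_I=W_{I_+}W_{I_-}$ and $D_I=D_{I_-}+D_{I_+}$. Hence $X_I=W_{I_+}X_{I_-}+X_{I_+}$. Substituting $X=-iD(v)+R$ proves Eq.~\eqref{eq:split}. It also follows that $\|X_I\phi\|\le\|X_{I_-}\phi\|+\|X_{I_+}\phi\|$.

When $t/u$ is an integer, the \emph{history vector} of $\phi$ is
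\[
\phi^{t,u}=\sqrt{u/t}\sum_{k=0}^{t/u-1}\ket{k}\otimes e^{-iHku}\phi .
\]
Summing over the intervals $I=[ku,(k+1)u]\subseteq[0,t]$, we have
\begin{equation}\label{eq:history}
\|X_u\phi^{t,u}\|^2=\frac ut\sum_{I}\|X_I\phi\|^2,\qquad
\|X_u\phi^{t,u}\|\ge\frac ut\,\|X_t\phi\| .
\end{equation}
The inequality follows from the triangle and Cauchy--Schwarz inequalities. The identity also holds for $D(w)$ in place of $X$, and for inner products of the two.

A \emph{witness} is a pair $(\phi,t)$, where $\phi$ is a unit vector, $t$ is a power of two with $1\le t\le t_{\max}$, and
\[
a:=\|X_t\phi\|\ \ge\ \sqrt{t/B}.
\]

To \emph{test a probability $f$ at level $\theta$}, we run $O(L/\theta)$ trials and compare the observed frequency with $3\theta/2$. By the Chernoff bound, except with probability $2^{-2L}$, passing implies $f\le2\theta$ and failing implies $f\ge\theta$. If $\theta\ge1/2$, the test passes without any trials. Until Appendix~\ref{app:cost}, we treat the simulator as exact and assume that all statistical estimates succeed.

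\subsection{Short durations}

Durations below one unit can be obtained by interpolation. Such interpolation is used for Hamiltonian learning in~\cite{SF}, and the grid estimate below is that of~\cite{EZ}.

\begin{lemma}\label{lem:short}
For each $0<u<1$ one can compute real numbers $c_1,\dots,c_M$ such that $\sum_k|c_k|\le2u$ and $\|X_u-\sum_kc_kX_k\|\le u\,2^{-9L}$.
\end{lemma}
\begin{proof}
Let $m=10L$, so that $M=2m^2$. For a real polynomial $q$ of degree at most $m$, Markov's inequality gives $\sup|q'|\le\sup|q|$ on $[0,M]$. Every point is within $1/2$ of an integer, so $\sup|q|\le2\max_{0\le k\le M}|q(k)|$. If $q(0)=0$, then $|q(u)|\le2u\max_{1\le k\le M}|q(k)|$. By linear programming duality, there are $c_k$ with $\sum_k|c_k|\le2u$ such that $q(u)=\sum_kc_kq(k)$ for all such $q$.

The $j$th Taylor coefficient of $s\mapsto X_s$ has norm at most $(2\lambda)^j/j!$, and $2\lambda M\le1/2$. On $[0,M]$, the Taylor remainder of order $m$ therefore has norm at most $(s/M)2^{-m}$. The total error is at most $3u2^{-m}$.
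\end{proof}

\subsection{A phase reference}

Experiments cannot detect the global phase of $W_s$, so we measure phases relative to $\Phi$. Let $\tau=2^{-n}\Tr$, and put
\[
\Delta(s)=|1-\tau(W_s)|,\qquad f(s)=1-|\tau(W_s)|^2 .
\]
The number $f(s)$ is the probability that the echo fails to return $\Phi$ to itself. It satisfies $f(s)\le\|X_s\Phi\|^2\le2\Delta(s)$.

\begin{lemma}\label{lem:phase}
We have $f(2u)\le4f(u)$. If $t\ge1$ is a power of two and $0<s\le\max\{t,M\}$, then
\[
\Delta(s)\le24Ms\sum_{u\in\{1,2,4,\dots,t\}}f(u)/u .
\]
\end{lemma}
\begin{proof}
Fix orthonormal eigenbases of $H$ and $H_*$. Choose a vector from each, with probability $2^{-n}$ times their squared overlap, and let $\omega$ be the eigenvalue of $H_*$ minus that of $H$. Then $\tau(W_s)=\E e^{-i\omega s}$ and $\E\omega=\tau(H_*-H)=0$. Let $\varpi$ be the difference of two independent copies of $\omega$. Then $|\varpi|\le1$ and $f(u)=\E(1-\cos\varpi u)$, which gives the first claim.

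Define the convex function $h(z)=z^2$ for $|z|\le1$ and $h(z)=2|z|-1$ otherwise. Since $|e^{-iz}-1+iz|\le2h(z)$, Jensen's inequality gives $\Delta(s)\le2\E h(\omega s)\le2\E h(\varpi s)$.

Suppose first that $s\le t$. Given $\varpi$, let $u$ be the largest power of two in $[1,t]$ with $|\varpi|u\le1$. Then $1-\cos\varpi u\ge\varpi^2u^2/3$. If $u=t$, then $h(\varpi s)\le\varpi^2s^2\le s\varpi^2u$. Otherwise $|\varpi|u>1/2$, and $h(\varpi s)\le2|\varpi|s\le4s\varpi^2u$. In both cases $h(\varpi s)\le12s(1-\cos\varpi u)/u$. For $t<s\le M$, the bound $h(\varpi s)\le(s/t)^2h(\varpi t)$ loses a further factor of at most $M$. Bound the selected term by the sum over $u$ and take expectations.
\end{proof}

Every round begins with the \emph{phase tests}. For $u=1,2,4,\dots,t_{\max}$ we test $f(u)$ at level $u/B$, and we stop at the first failure. This takes evolution time $\tO(B)$. Let $t_\Phi$ be the last duration tested. If that test failed, then $(\Phi,t_\Phi)$ is a witness. All witnesses in the round will have $t\le t_\Phi$.

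Unless the test at $u=1$ failed, each passed test gives $f(u)/u\le2/B$, and a failed one has $f(t_\Phi)/t_\Phi\le4/B$ by the first claim of the lemma. The sum in the lemma is then at most $3L/B$, so
\begin{equation}\label{eq:phase}
\Delta(s)\le L^4s/B\qquad\text{for }0<s\le\max\{t_\Phi,M\}.
\end{equation}
Since $s/B\le L^{-14}$ in this range, every witness of the round satisfies
\begin{equation}\label{eq:phase2}
\Delta(s)\le L^{-3}a\sqrt{s/t}\qquad\text{for }0<s\le\max\{t,M\}.
\end{equation}
If the test at $u=1$ failed, the only witness we use is $(\Phi,1)$. In that case $f(1)\le a^2\le2\lambda a$, and the lemma gives $\Delta(s)\le48M^{3/2}\lambda a\sqrt s$ for $s\le M$. Thus Eq.~\eqref{eq:phase2} holds here too.

\section{Two Kinds of Experiment}\label{app:exp}

Both experiments probe a unit vector $\phi$ by applying $W_s$ to
\[
\chi=\big(\ket0\otimes\Phi+\ket1\otimes\phi\big)/\sqrt2 .
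\]
The two branches share the $n$ system qubits, and their ancillas are padded to equal size. The device acts in the same way on both branches, so its evolution is not controlled.

\subsection{Testing a state}

\begin{lemma}\label{lem:test}
Assume Eq.~\eqref{eq:phase}. Let $u\le t_\Phi$ be a scale and let $\gamma\ge L^7/B$. In evolution time $\tO(B)$, we can either certify that $\|X_u\phi\|^2\le\gamma u$, or find a witness $(\phi',t')$ in which $\phi'$ is a history vector of $\phi$ and
\[
t'\le\max\{1,\,34u/(\gamma B)\}\le\max\{1,u\}.
\]
\end{lemma}
\begin{proof}
For an integer $s$, let $z=\langle\chi|W_s|\chi\rangle$. The echo fails on $\chi$ with probability
\[
f_\chi=\|(W_s-z)\chi\|^2=\tfrac12\|(W_s-z)\phi\|^2+\tfrac12\|(W_s-z)\Phi\|^2 .
\]
Since $|z-\tau(W_s)|\le\|(W_s-z)\Phi\|$, we get $\|X_s\phi\|\le2\sqrt{f_\chi}+\Delta(s)$. In the other direction, $f_\chi\le\|X_s\chi\|^2\le\frac12\|X_s\phi\|^2+\Delta(s)$.

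Test $f_\chi$ at level $\theta s$, where $\theta\ge2L^4/B$. This takes evolution time $O(L/\theta)=O(B)$. By Eq.~\eqref{eq:phase}, $\Delta(s)\le\min\{1,\theta s/2\}$. Therefore passing implies $\|X_s\phi\|^2\le17\theta s$, and failing implies $\|X_s\phi\|^2\ge\theta s$.

If $u\ge1$, use $s=u$ and $\theta=\gamma/17$. Passing gives the certificate. On failure, let $t'$ be the least power of two that is at least $\max\{1,17u/(\gamma B)\}$, and put $\phi'=\phi^{u,t'}$. Equation~\eqref{eq:history} gives $\|X_{t'}\phi'\|^2\ge\gamma t'^2/(17u)\ge t'/B$.

If $u<1$, use each of $s=1,\dots,M$, with $\theta=\gamma/(300M)$. If all pass, then $\|X_s\phi\|\le\sqrt\gamma/4$ for these $s$, and Lemma~\ref{lem:short} gives $\|X_u\phi\|\le u\sqrt\gamma\le\sqrt{\gamma u}$. If one fails, then $\|X_1\phi^{s,1}\|^2\ge\theta/M\ge1/B$, so $(\phi^{s,1},1)$ is a witness.
\end{proof}

\subsection{Reading out a linear response}

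The next measurement estimates $d$ overlaps at once, and its error in any one direction does not grow with $d$.

\begin{lemma}\label{lem:read}
Let $\eta$ be a known real-linear map from $\R^d$ to the space containing $\phi$. Let $F$ be a known positive definite matrix with $\|\eta(w)\|^2\le w^{\mathrm T}Fw$ for all $w$. Then $N$ experiments of duration $s$ produce $g\in\R^d$ such that, except with probability $2^{-2L}$,
\[
\big|g\cdot v-\re\langle\eta(v)|W_s\phi\rangle\big|\le\Big(\Delta(s)+O\big(\sqrt{L/N}\big)\Big)\sqrt{v^{\mathrm T}Fv}.
\]
\end{lemma}
\begin{proof}
Put $\eta_j=\eta(F^{-1/2}e_j)$, where $e_j$ is the standard basis of $\R^d$. The real part of the Gram matrix of the $\eta_j$ is at most the identity. Adding the complex conjugate matrix, which is positive semidefinite, shows that the Gram matrix itself has norm at most $2$. Hence
\[
C=\tfrac14\Big(\ket0\bra{0,\Phi}+\sum_{j=1}^d\ket j\bra{1,\eta_j}\Big)
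\]
has norm at most $1/2$. We regard it as a map into a register of $q=\lceil\log_2(d+1)\rceil$ qubits.

After $W_s$, perform a measurement that has $C$ as a Kraus operator. On that outcome, the register holds a subnormalized vector $\alpha$, with $\alpha_0=\tau(W_s)/(4\sqrt2)$ and $\alpha_j=\langle\eta_j|W_s\phi\rangle/(4\sqrt2)$. Multiply the basis states by independent random signs, apply Hadamard gates, and measure. Let $\sigma\in\{\pm1\}^{2^q}$ be the entrywise product of the random signs and the observed row of the Hadamard matrix. For each row, this product is uniformly distributed before the Born weight is applied. Thus $\sigma$ has density $|\sigma\cdot\alpha|^2$ with respect to the uniform distribution.

Record the vector $16\sigma_0F^{1/2}(\sigma_1,\dots,\sigma_d)^{\mathrm T}$, or record zero if the outcome $C$ did not occur. With $b=F^{1/2}v$, its inner product with $v$ is $Z=16\sigma_0\sum_jb_j\sigma_j$. Then
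\[
\E Z=32\sum_jb_j\re(\overline{\alpha_0}\alpha_j)=\re\big[\,\overline{\tau(W_s)}\,\langle\eta(v)|W_s\phi\rangle\big].
\]
This is within $\Delta(s)|b|$ of the target. The Cauchy--Schwarz and Khintchine inequalities give
\begin{equation}\label{eq:moments}
\E|Z|^k\le\sqrt3\,\big(16\sqrt{2k}\,|b|\big)^k\qquad(k\ge1).
\end{equation}
So $Z$ is sub-Gaussian at scale $O(|b|)$, and the average of $N$ records has the stated accuracy.
\end{proof}

\section{From a Witness to a Half-Space}\label{app:cut}

Fix a witness $(\phi,t)$, and put $p=t/(16B)$ and $\mu=2^{-4L}$. In this appendix, $I$ and $J$ range over the dyadic intervals contained in $[0,t]$.

\subsection{Removing outliers}

For a real positive definite $d\times d$ matrix $\Sigma$, define
\begin{equation}
Q_\Sigma=\sum_I\sum_{j=1}^dD_I(\Sigma^{1/2}e_j)^2,\qquad
\xi=(1+Q_\Sigma)^{-1}\phi,\qquad
G(w)=\sum_I\|D_I(w)\xi\|^2 ,
\end{equation}
and put $\Gamma(w)=G(w)+\mu|w|^2$. We use the same letters for these quadratic forms and their real symmetric matrices.

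\begin{lemma}\label{lem:clean}
Without using the device, we can find $\Sigma$, with eigenvalues in $[2^{-7L},2^{4L}]$, such that
\begin{equation}\label{eq:clean}
\|\phi-\xi\|^2+\langle\xi|Q_\Sigma|\xi\rangle\le p,\qquad\qquad p\,\Sigma^{-1}\preceq dL^2\,\Gamma .
\end{equation}
\end{lemma}
\begin{proof}
Let $\kappa=p/(dL^2)$, and define the potential
\[
\Psi(\Sigma)=\mu\Tr\Sigma+\min_{\xi'}\big(\|\phi-\xi'\|^2+\langle\xi'|Q_\Sigma|\xi'\rangle\big).
\]
The minimum is attained at $\xi'=\xi$. For every matrix $\Sigma'$, we have $\langle\xi|Q_{\Sigma'}|\xi\rangle=\Tr(\Sigma'G)$. Using $\xi$ as a trial vector for $\Sigma'$ therefore gives
\[
\Psi(\Sigma')\le\Psi(\Sigma)+\Tr[(\Sigma'-\Sigma)\Gamma].
\]

Start with $\Sigma$ equal to $2^{-7L}$ times the identity. Taking $\xi'=\phi$ shows that $\Psi\le\kappa$. At each step, estimate $\Sigma^{1/2}\Gamma\Sigma^{1/2}$ to within $\kappa/2$ in operator norm. If the estimate has no eigenvalue below $3\kappa/2$, stop. Then $\Sigma^{1/2}\Gamma\Sigma^{1/2}\succeq\kappa$, which is the second claim.

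Otherwise we have a unit vector $w$ with $w^{\mathrm T}\Sigma^{1/2}\Gamma\Sigma^{1/2}w\le2\kappa$. Replace $\Sigma$ by $\Sigma^{1/2}(1+ww^{\mathrm T})\Sigma^{1/2}$. This doubles the determinant and raises $\Psi$ by at most $2\kappa$. After $k$ steps,
\[
2^{k/d-7L}=(\det\Sigma)^{1/d}\le\frac{\Tr\Sigma}{d}\le\frac{(2k+1)\kappa}{\mu d}.
\]
Hence $k=O(dL)$, and at termination $\Psi\le(2k+1)\kappa\le p$. This gives the first claim and the bound on the eigenvalues.
\end{proof}

\subsection{Testing for nonlinearity}

Fix $\Sigma$ and $\xi$ as in Lemma~\ref{lem:clean}. For each scale $u\le t/2$, define
\begin{equation}
\zeta_u=\sum_{|I|=u}\sum_{j=1}^d\ket{I,j}\otimes e^{-iH\max I}D_I(\Sigma^{1/2}e_j)\,\xi,\qquad \pi_u=\|\zeta_u\|^2 .
\end{equation}
By Eq.~\eqref{eq:clean}, $\pi_u\le p$. We can write $\zeta_u=A_u\phi$, where $A_u^\dagger A_u\preceq Q_\Sigma(1+Q_\Sigma)^{-2}$, so $\|A_u\|\le1/2$.

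\begin{lemma}\label{lem:descent}
In evolution time $\tO(B)$, we can do one of the following.

(i) Certify that, for every scale $u\le t/2$,
\begin{equation}\label{eq:linear}
\sum_{|J|=2u}\|X_{J_+}D_{J_-}(v)\xi\|^2\le L^{-6}\,\frac ut\,\Gamma(v).
\end{equation}

(ii) Find a witness $(\phi',t')$ with $t'\le\max\{1,Kt^2/B\}$, where $\phi'$ is a history vector of some $\zeta_u/\sqrt{\pi_u}$ and $\pi_u\ge t'/(KB)$.

If $t=1$, case (i) holds. Every vector $\zeta_u/\sqrt{\pi_u}$ that is tested has $\pi_u\ge1/(KB)$.
\end{lemma}
\begin{proof}
If $t=1$, then $\|X_{J_+}\|\le2\lambda u$ bounds the left side of Eq.~\eqref{eq:linear} by $4\lambda^2u^2G(v)$, and no experiment is needed.

Suppose that $t\ge2$. Then Eq.~\eqref{eq:phase} holds and $t\le B/K$. Put $\gamma=1/(dL^8t)$, so that $\gamma\ge L^7/B$. For each $u$ we try to certify
\begin{equation}\label{eq:second}
\|X_u\zeta_u\|^2\le\gamma up .
\end{equation}
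Let $\bar u=\max\{1,u\}$. By estimating $\pi_u$ in the simulator, we establish either $\pi_u\le\gamma p\bar u/4$ or $\pi_u\ge\gamma p\bar u/8$. In the first case Eq.~\eqref{eq:second} holds, because $\|X_u\|^2\le\min\{4,u^2\}$. In the second case $\pi_u\ge\bar u/(KB)$, and we apply Lemma~\ref{lem:test} to $\zeta_u/\sqrt{\pi_u}$. A certificate gives Eq.~\eqref{eq:second}, since $\pi_u\le p$. A witness has $t'\le\bar u$ and $t'\le\max\{1,34dL^8ut/B\}$, which gives (ii).

Finally, suppose that Eq.~\eqref{eq:second} holds for all $u$. Expand $v=\sum_jb_j\Sigma^{1/2}e_j$, so that $|b|^2=v^{\mathrm T}\Sigma^{-1}v$. Since $X_{J_+}=e^{iH\max J_-}X_ue^{-iH\max J_-}$, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:clean} give
\[
\sum_{|J|=2u}\|X_{J_+}D_{J_-}(v)\xi\|^2\le|b|^2\,\|X_u\zeta_u\|^2\le\gamma u\,dL^2\,\Gamma(v).
\]
This is Eq.~\eqref{eq:linear}.
\end{proof}

\subsection{The half-space}

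\begin{lemma}\label{lem:cut}
If Eq.~\eqref{eq:linear} holds, then in evolution time $\tO(B)$ we can obtain $g\in\R^d$ with $|g|\le2^{O(L)}$ and $g\cdot(x_*-y)\ge1/(18B)$.
\end{lemma}
\begin{proof}
Write $G_v=G(v)$ and $\Gamma_v=\Gamma(v)$. We first bound the remainder. Equation~\eqref{eq:split} gives
\[
\|R_J\xi\|\le\|R_{J_-}\xi\|+\|R_{J_+}\xi\|+\|X_{J_+}D_{J_-}(v)\xi\| .
\]
There are $t/(2u)$ intervals of length $2u$. By Eq.~\eqref{eq:linear} and Cauchy--Schwarz, the last terms sum to at most $L^{-3}\sqrt{\Gamma_v}$ at each scale. At the smallest scale, $\sum\|R_I\|\le t\,2^{-6L}\le2^{-5L}$. Induction over the scales shows that the sum of $\|R_I\xi\|$ at any one scale is at most $8L^{-2}\sqrt{\Gamma_v}+2^{-5L}$. Hence
\[
\rho:=\sum_I\|R_I\xi\|\le\frac{64}{L}\sqrt{\Gamma_v}+2^{-4L}.
\]

Next we show that there is a signal. By Eq.~\eqref{eq:clean}, $1/2\le\|\xi\|\le1$ and
\[
a/2\le a-2\sqrt p\le\|X_t\xi\|\le\sqrt{\Gamma_v}+\rho .
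\]
Since $a\ge2^{-L/2}$, it follows that $\sqrt{\Gamma_v}\ge a/3$ and $\rho\le\sqrt{\Gamma_v}/10$. Also $\mu|v|^2\le2^{-3L}$, so $G_v\ge0.99\,\Gamma_v$. Therefore
\begin{equation}\label{eq:signal}
S:=\sum_I\re\langle-iD_I(v)\xi\,|\,X_I\xi\rangle\ \ge\ G_v-\rho\sqrt{G_v}\ \ge\ 0.8\,\Gamma_v .
\end{equation}

It remains to estimate $S$. For each scale $u\le t$, put
\[
\phi_u=\xi^{t,u}/\|\xi\|,\qquad \eta_u(w)=-i(t/u)D_u(w)\xi^{t,u}.
\]
The history identities give $\|\eta_u(w)\|^2\le(t/u)\Gamma(w)$ and
\[
S/\|\xi\|=\sum_u\re\langle\eta_u(v)|X_u\phi_u\rangle .
\]
Because $D_u(w)$ is Hermitian, $\re\langle\eta_u(w)|\phi_u\rangle=0$. So we may replace $X_s$ by $W_s$ in any such overlap.

Compute a matrix $\hat\Gamma$ with $\Gamma\preceq\hat\Gamma\preceq2\Gamma$. Apply Lemma~\ref{lem:read} to $\phi_u$ and $\eta_u$, with $F=(t/u)\hat\Gamma$ and $N=\lceil L^7B/s\rceil$. By Eq.~\eqref{eq:phase2} and $a^2\ge t/B$, for any integer $s\le\max\{t,M\}$ this estimates $\re\langle\eta_u(v)|X_s\phi_u\rangle$ with error
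\begin{equation}\label{eq:readerror}
O\big(L^{-3}a\sqrt{s/t}\big)\sqrt{(t/u)\Gamma_v}=O\big(L^{-3}\sqrt{s/u}\big)\,a\sqrt{\Gamma_v}.
\end{equation}
For $u\ge1$, use $s=u$. For $u<1$, combine the vectors obtained for $s=1,\dots,M$ with the coefficients of Lemma~\ref{lem:short}. The error is then $O(L^{-3}\sqrt{Mu}+2^{-8L})\,a\sqrt{\Gamma_v}$. In both cases the error at scale $u$ is $O(L^{-2})\,a\sqrt{\Gamma_v}$.

Let $g$ be the sum of these vectors over all scales. Its total error is $O(1/L)\,a\sqrt{\Gamma_v}=O(\Gamma_v/L)$. By Eq.~\eqref{eq:signal},
\[
g\cdot v\ge\Gamma_v/2\ge a^2/18\ge1/(18B).
\]
Every record has length $2^{O(L)}$. We used Lemma~\ref{lem:read} at most $8LM$ times, each for evolution time $O(L^7B)$.
\end{proof}

\section{Cost and Stability of the Algorithm}\label{app:cost}

\subsection{One round}

Given $y$, a round proceeds as follows.
\begin{enumerate}
\item Run the phase tests. If one fails, go to step 3 with the witness $(\Phi,t_\Phi)$.
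\item For each scale $u\le t_{\max}$, apply Lemma~\ref{lem:test} to $\psi^{T,u}$ with $\gamma=L^7/B$. If all are certified, accept $y$. Otherwise go to step 3 with one of the witnesses found.
\item Apply Lemmas~\ref{lem:clean} and~\ref{lem:descent} to the witness. In case (ii), repeat this step with the new witness.
\item In case (i), return the vector $g$ of Lemma~\ref{lem:cut}.
\end{enumerate}

We first check that an accepted $y$ is calibrated. By Eq.~\eqref{eq:history}, the dyadic intervals of $[0,T]$ at any scale $u\le t_{\max}$ satisfy $\sum_{|I|=u}\|X_I\psi\|^2\le L^7T/B$. Any $[0,s]$ with $s\le T$ is a union of at most $T/t_{\max}$ dyadic intervals of length $t_{\max}$, at most one of each smaller scale, and a piece shorter than $2^{-6L}$. Therefore
\[
\|X_s\psi\|\le\Big(\sqrt{T/t_{\max}}+8L\Big)\sqrt{L^7T/B}+2^{-6L}.
\]
Either $t_{\max}=T$ or $t_{\max}\ge B/(2K^{1+2\beta})$. With Eq.~\eqref{eq:params}, the right side is $O(\epsilon/\sqrt L)\le\epsilon$. This proves Eq.~\eqref{eq:cal}.

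Now let $(\phi_0,t_0),(\phi_1,t_1),\dots$ be the witnesses in step 3, and put $z_i=Kt_i/B$. If $t_0\ge2$, then $z_0\le K^{-2\beta}\le1/2$. Whenever $t_{i+1}\ge2$, Lemma~\ref{lem:descent} gives
\begin{equation}\label{eq:square}
z_{i+1}\le z_i^2 .
\end{equation}
Since $z_i\ge2^{-L}$ and step 3 ends when $t_i=1$, there are $O(\log L)$ witnesses. A round therefore takes evolution time $\tO(B)$.

\subsection{The number of rounds}

We use Vaidya's cutting-plane method~\cite{Vaidya} in the following form. Given $r>0$, it proposes $O(d\log(2d/r))$ points adaptively, in polynomial time. If every proposal $y$ is answered by a nonzero vector $g$, then the points $x\in[-1,1]^d$ that satisfy $g\cdot(x-y)\ge0$ for all the answers form a set containing no ball of radius $r$.

A proposal outside the cube is answered with a violated face of the cube. Otherwise we run a round. By Lemma~\ref{lem:cut}, every answer retains all points of the cube within distance $2^{-O(L)}$ of $x_*$. These points contain a ball of radius $r=2^{-O(L)}$. Hence some guess is accepted within $O(dL)$ rounds, and we stop in any case after that many.

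The total evolution time is $\tO(dB)$, which is $\tO(dB_0)$ in the original units. Each experiment lasts at least one unit, so there are $\tO(\Lambda dB_0)$ experiments. The algorithm runs $dL^{O(1)}\le2^L$ tests and readouts, each wrong with probability at most $2^{-2L}$.

The half-spaces retain $x_*$ whichever input produced them. For a sequence of $k$ inputs, we can therefore keep the state of the cutting-plane method from one input to the next. There are then at most $k+O(dL)$ rounds in all, and $y$ changes in only $O(dL)$ of them. Including $\log k$ in $L$ controls the failure probability.

\subsection{The work done by the trusted simulator}

We use the following facts about block-encodings~\cite{GSLW}. From block-encodings of given operators, one can construct block-encodings of their linear combinations, products and adjoints, of $e^{-iHs}$, and of $(1+Q)^{-1}$ for $Q\succeq0$. A block-encoded operator of norm at most $1/2$ can be block-encoded with normalization one, by uniform singular value amplification. A vector $A\phi$ can be normalized and prepared by fixed-point amplitude amplification. The costs are polynomial in the number of terms, the normalizations, $s$, $1/\|A\phi\|$ and the inverse error. Matrix elements can be estimated by Hadamard tests at a cost polynomial in the same quantities.

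In our setting, ``polynomial'' means $2^{O(L)}$ times a polynomial in the sizes of the given circuits. The traces of the $P_j$ can be estimated to any accuracy $2^{-O(L)}$. There are $2^{O(L)}$ dyadic intervals, and each $D_I(w)$ is approximated by a Riemann sum with $2^{O(L)}$ terms. It follows that $Q_\Sigma$, $(1+Q_\Sigma)^{-1}$ and $A_u$ have block-encodings of polynomial cost. These circuits depend on $y$, $t$, $u$ and the classical matrix $\Sigma$. They do not call the circuit that prepares the witness.

Suppose that a witness can be prepared at polynomial cost. Then so can $\xi$ and its history vectors, after normalization. The matrices $\Gamma$ and weights $\pi_u$ can be estimated to the required accuracy at polynomial cost. The operator $C$ of Lemma~\ref{lem:read} has norm at most $1/2$, so it can be implemented as a Kraus operator.

It remains to prepare the witnesses, and here the number of steps is not constant. The first witness $\phi_0$ is $\Phi$ or is obtained from $\psi$ by isometries. The $m$th is proportional to $\tilde A_m\cdots\tilde A_1\phi_0$, where each $\tilde A_i$ is an operator $A_u$ followed by a history isometry. Implement each $\tilde A_i$ with normalization one and apply them in sequence. Their circuit sizes add. The probability that all succeed is $\prod_{i=1}^m\pi^{(i)}$, where $\pi^{(i)}$ is the weight in Lemma~\ref{lem:descent}(ii).

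Suppose that $t_m\ge2$. For $i\le m$ we have $z_i\le K^{-2\beta}$, and so
\[
\pi^{(i)}\ge z_i/K^2\ge z_i^{1+1/\beta}.
\]
By Eq.~\eqref{eq:square}, $z_i\ge z_m^{2^{i-m}}$. Hence
\begin{equation}
\prod_{i=1}^m\pi^{(i)}\ \ge\ z_m^{2(1+1/\beta)}\ \ge\ 2^{-2(1+1/\beta)L}.
\end{equation}
A further test vector $\zeta_u$, or a final witness with $t=1$, costs one more factor of at least $1/(KB)\ge2^{-2L}$. A single amplitude amplification of the whole sequence thus prepares each state we need, at a polynomial cost whose exponent depends only on $\beta$.

The algorithm performs $2^{O(L)}$ preparations, measurements and estimates. We implement each with error $2^{-C_1L}$, for a sufficiently large constant $C_1$. This changes the distribution of the whole run by less than $10^{-3}$ and keeps the cost polynomial. The proof of Theorem~\ref{thm:main} is complete.

\subsection{Robustness to noise and model error}

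Suppose that an experiment of duration $s$ applies a channel $\mathcal E_s$ in place of $e^{-iH_*s}$. Assume that on every pure input, including ancillas, its output has infidelity at most $\nu s$ with the ideal output, where $\nu\le1/(L^7B)$. We show that Theorem~\ref{thm:main} still holds, with Eq.~\eqref{eq:cal} referring to the ideal evolution.

For any experiment, the ideal and actual outcome distributions $P$ and $P'$ satisfy $\sum(\sqrt P-\sqrt{P'})^2\le2\nu s$. Thus the square root of a tested probability moves by at most $\sqrt{2\nu s}$. Every test has level at least $s/B$, so its conclusions are unaffected.

The moment bound~\eqref{eq:moments} holds for every state of the register, and so for $P'$ too. By Cauchy--Schwarz, the mean of $Z$ moves by $O(\sqrt{\nu s})\,|b|$. Since $\sqrt{\nu s}\le L^{-3}a\sqrt{s/t}$, this error is absorbed in Eq.~\eqref{eq:readerror}. The device enters the proof nowhere else.

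\section{Lower Bounds}\label{app:lower}

We use a standard bound on distinguishability. Consider two devices with evolutions $U_s$ and $U'_s$ satisfying $\|U_s-U'_s\|^2\le c(s)$. Suppose that the durations chosen by an adaptive algorithm always obey $\sum_ic(s_i)\le c$. The outcome distributions of one experiment have Bhattacharyya coefficient at least $1-c(s)/2$. By backward induction over the experiments, the full transcripts have coefficient at least $1-c/2$. Their total variation distance is therefore at most $\sqrt c$.

\subsection{Total evolution time}

We prove Theorem~\ref{thm:lower}. Take $d+1$ mutually anticommuting Pauli operators $\Theta_0,\dots,\Theta_d$. Put $\alpha=6\epsilon/\sqrt d$ and
\[
H(x)=\frac1T\Big(\Theta_0+\alpha\sum_{j=1}^dx_j\Theta_j\Big).
\]
For $x\in\{\pm1\}^d$ we have $H(x)^2=\Omega^2$, where $\Omega T=\sqrt{1+\alpha^2d}\in[1,\sqrt2]$. Thus $e^{-iH(x)s}=\cos\Omega s-i\sin(\Omega s)H(x)/\Omega$. If two sign vectors differ in $k$ places, their evolutions differ by a unitary times
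\[
2\alpha\sqrt k\,|\sin\Omega s|/(\Omega T).
\]
Their overlap on $\Phi$ is real and nonnegative, so minimizing over a phase does not reduce this distance. At $s=T$ the distance is at least $8\epsilon\sqrt{k/d}$. Two sign vectors for which the same $y$ is calibrated therefore differ in at most $d/16$ places. A successful learner can thus estimate a uniformly random sign vector with expected Hamming error at most $d/3+d/16<0.4d$.

For $k=1$ we can take $c(s)=4\alpha^2s/T$, using $\sin^2z\le z$. If the total evolution time is at most $T_{\rm tot}$, the transcripts for neighboring sign vectors are within $2\alpha\sqrt{T_{\rm tot}/T}$ in total variation. By Assouad's argument~\cite{Tsybakov}, each coordinate is guessed wrongly with probability at least $\frac12(1-2\alpha\sqrt{T_{\rm tot}/T})$. It follows that $T_{\rm tot}\ge T/(100\alpha^2)=dT/(3600\epsilon^2)$.

\subsection{Few experiments and unlimited computation}

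We prove Theorem~\ref{thm:hard}(a). Let $F_y(s)$ be the fidelity between $e^{-iH(y)s}\Phi$ and $e^{-iH(x_*)s}\Phi$, and let $\bar F_y$ be its average over $s\in[0,T]$. A grid with $(O(\Lambda T))^d$ points contains a point with $1-\bar F_y\le\epsilon^2/100$.

In each experiment, evolve $\Phi$ for a uniformly random $s\in[0,T]$ and measure in a random Clifford basis. The outcome gives an unbiased estimate of the fidelity with any pure state, with variance at most $3$~\cite{HKP}. By the median of means, $O(d\log(2\Lambda T))$ experiments estimate every $\bar F_y$ on the grid to within $\epsilon^2/100$. The empirical maximizer has $1-\bar F_y\le3\epsilon^2/100$.

Let $r(s)$ be the left side of Eq.~\eqref{eq:cal} at time $s$, so that $r(s)^2\le2(1-F_y(s))$. For the input $\Phi$, invariance of the trace gives $r(t)\le r(s)+r(|t-s|)$. Averaging over $s\in[0,T]$ gives $r(t)\le3\sqrt{2(1-\bar F_y)}<\epsilon$ for all $t\le T$.

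\subsection{Few experiments and efficient computation}

We prove Theorem~\ref{thm:hard}(b). The idea is that frequencies reveal only the absolute values of linear forms in the parameters, so fitting them is a phase retrieval problem (compare~\cite{FMNW}).

Given triples from $\{1,\dots,d\}$, it is NP-complete to decide whether there is $w\in\{\pm1\}^d$ that is nonconstant on every triple~\cite{Schaefer}. Let $\ell_1,\dots,\ell_n$ be the linear forms $x_j$, one for each variable, and $x_j+x_k+x_l$, one for each triple. A sign vector $w$ is a solution exactly when $|\ell_i(w)|=1$ for all $i$. For $\alpha\le1/20$, set
\[
H(x)=\sum_{i=1}^n\Big(\sigma_z^{(i)}+\alpha\,\ell_i(x)\,\sigma_x^{(i)}\Big),\qquad T=10/\alpha^2 .
\]
Here $d\le n$ and $\Lambda\le2n$. Put $\Omega_i(x)=\sqrt{1+\alpha^2\ell_i(x)^2}$. The $i$th qubit precesses about an axis within distance $\alpha|\ell_i(x)|$ of the $z$ axis. At all times $s$, its evolution is therefore within $\alpha|\ell_i(x)|$ of $e^{-i\Omega_i(x)\sigma_zs}$ in operator norm.

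Suppose that $w$ is a solution and that $y$ is calibrated for $x_*=w$. The overlap of the two evolved states has modulus at least $7/8$, and it is a product over the qubits. Hence, for every $i$ and every $s\le T$,
\[
\big|\cos\big((\Omega_i(y)-\Omega_i(w))s\big)\big|\ge7/8-4\alpha>1/2 .
\]
This forces $|\Omega_i(y)-\Omega_i(w)|<\pi/(3T)$. Since $\Omega_i(y)+\Omega_i(w)\le3$, we obtain $|\ell_i(y)^2-1|<\pi/10<1/3$. In particular, $y_j^2>2/3$ for every $j$. If $y$ had constant sign on a triple, the square of the corresponding form would exceed $6$. So the signs of $y$ give a solution.

Now suppose that a polynomial-time algorithm uses $N\le(nd)^C(\Lambda T)^{1-c}$ experiments. We can choose $1/\alpha$ polynomial in $n$ such that $Nn^2\alpha^2\le1/100$. Run the algorithm, within its bounds on time and experiments, on a simulated device with Hamiltonian $\sqrt{1+\alpha^2}\sum_i\sigma_z^{(i)}$. This needs no knowledge of a solution.

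If a solution $w$ exists, the simulated evolution is within $n\alpha$ of $e^{-iH(w)s}$ for every $s$. The two transcripts are then within $n\alpha\sqrt N\le1/10$ in total variation. With probability greater than $1/2$, the signs of the output are a solution, which we can verify. This gives $\mathrm{NP}\subseteq\mathrm{BQP}$.

\end{document}
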